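\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Conv}{Conv}

\title{A Direct Proof of Inner Loop Termination for an\\ Inexact Proximal Linearized DC Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm tPLDCA of Zhang and Yamada for difference-of-convex (DC) programs stops its inner loop when an iterate passes a descent test and a distance test. Their main theorem says that this happens after finitely many steps for every inner solver that converges to the proximal point. The original proof treats the two tests separately and goes through a semicontinuity theorem for the distance to the $\epsilon$-subdifferential. We derive both tests from one subgradient inequality. The proof takes a few lines, keeps all hypotheses and parameter ranges, and needs only the definitions and the continuity of finite convex functions. It also covers the implementation based on the $\epsilon$-strict subdifferential, for which we show that the semicontinuity statement used originally is false. Finally, the same inequality gives an explicit subproblem accuracy at which tPLDCA accepts an inner iterate.
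\end{abstract}

\noindent\textbf{Keywords:} DC programming, inner loop termination, $\epsilon$-subgradient, inexact proximal point

\section{Introduction}

A difference-of-convex (DC) program asks one to
\[
(\mathrm{DCP})\quad \underset{x\in\R^n}{\text{minimize}}\;\; f(x)\coloneqq g(x)-h(x)
\]
for convex functions $g$ and $h$, neither of which need be smooth. The DC algorithm \cite{pham} replaces $h$ at the current point $x_k$ by an affine function of slope $u_k\in\partial h(x_k)$. Its proximal linearized version \cite{sun,souza} adds a quadratic term, so that each outer iteration calls for the solution of
\[
(\mathrm{PP})\quad \underset{z\in\R^n}{\text{minimize}}\;\; \tilde f_k(z)\coloneqq g(z)-\ip{u_k}{z-x_k}+\frac{1}{2\lambda}\norm{z-x_k}^2 .
\]
When (PP) is handed to an iterative solver, a stopping rule is needed. The rule has to preserve convergence of the outer iteration, and the solver has to be able to meet it.

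Souza et al.\ \cite{souza} gave a rule with the first property. Zhang and Yamada \cite{zy} showed that a convergent solver may never meet it. They enlarged the subdifferential in the rule to an $\epsilon$-subdifferential and called the resulting method tPLDCA. Their main result \cite[Thm.~4.5]{zy} is that its inner loop is finite for \emph{every} convergent solver. We know of no other proof of this theorem, although later work treats related rules. Yang et al.\ \cite{yang} use relative criteria involving $\epsilon$-subgradients in a Bregman proximal DC algorithm. Ferreira et al.\ \cite[Lemma~11]{ferreira} note that, for differentiable $g$, a strict relative error inequality persists near the exact solution of the subproblem. Khanh et al.\ \cite[Lemma~3.3]{khanh} prove by compactness that the tolerance-reduction loop of a different DC algorithm is finite at noncritical points.

The purpose of this paper is to give a simpler proof of the theorem of Zhang and Yamada. We do three things.
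\begin{enumerate}
\item[(a)] We prove the theorem directly (Theorem~\ref{thm:main}). The optimality condition of (PP) supplies one subgradient, and this fixed vector certifies both stopping tests at all late inner iterates. No auxiliary proposition, projection or semicontinuity theorem is used.
\item[(b)] We prove termination of the implementable version of tPLDCA in the same way (Theorem~\ref{thm:strict}). This repairs the proof of \cite[Thm.~6.3]{zy}, which relies on a semicontinuity statement that fails (Example~\ref{ex:usc}).
\item[(c)] We give a quantitative form of the termination theorem (Proposition~\ref{pp:gap}).
\end{enumerate}
The algorithms and their termination and convergence statements are due to \cite{zy}. The inequality on which we rely is classical: it is the elementary half of the transportation formula \cite[Ch.~XI, Prop.~4.2.2]{hul}. It also occurs in \cite[Prop.~4.1]{zy}, as a first step towards semicontinuity. Our observation is that this inequality alone yields both tests.

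Sec.~\ref{sec:prelim} fixes the setting, and Sec.~\ref{sec:prior} examines the original argument. Sec.~\ref{sec:main} contains the new proof and its quantitative form, followed for completeness by the convergence of the outer iteration. Sec.~\ref{sec:strict} treats the implementable version, and Sec.~\ref{sec:concl} concludes. All references to \cite{zy} are to its arXiv text.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\N=\{0,1,\dots\}$ and give $\R^n$ its Euclidean inner product and norm. For $S\subset\R^n$, the convex hull is $\Conv S$, and $\dist(u,S)\coloneqq\inf_{w\in S}\norm{u-w}$.

\begin{definition}
Let $\phi:\R^n\to\R\cup\{+\infty\}$ be convex and finite at $z$, and let $\epsilon\ge0$. The \emph{$\epsilon$-subdifferential} of $\phi$ at $z$ is
\[
\partial_\epsilon\phi(z)\coloneqq\{w\in\R^n\mid (\forall y\in\R^n)\;\;\phi(y)-\phi(z)-\ip{w}{y-z}\ge-\epsilon\}.
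\]
The \emph{subdifferential} is $\partial\phi(z)\coloneqq\partial_0\phi(z)$. It is contained in every $\partial_\epsilon\phi(z)$.
\end{definition}

\subsection{Problem Setup}

We work under the four assumptions of \cite{zy}.

\begin{assumption}\label{as:inf}
The function $f$ is bounded below.
\end{assumption}
\begin{assumption}\label{as:h}
The convex function $h$ is finite on $\R^n$.
\end{assumption}
\begin{assumption}\label{as:g}
There are a convex function $g_0:\R^n\to\R$ and a nonempty closed convex set $C$ such that $g=g_0$ on $C$ and $g=+\infty$ elsewhere.
\end{assumption}
\begin{assumption}\label{as:solver}
Given $x_k\in C$, $u_k\in\R^n$ and $\lambda>0$, an inner solver $T_g(x_k,u_k,\lambda)$ produces a sequence $(z_i)_{i\in\N}$ in $C$ whose limit $\bar z\in C$ exists and solves (PP), that is,
\begin{equation}\label{eq:opt}
u_k+\frac{x_k-\bar z}{\lambda}\in\partial g(\bar z).
\end{equation}
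\end{assumption}

A finite convex function on $\R^n$ is continuous \cite[Cor.~10.1.1]{rock}. Hence $h$ is continuous, and $g$ and $f$ are continuous relative to $C$.

\begin{algo}[tPLDCA {\cite[Alg.~2]{zy}}]\label{alg:t}
Choose $x_{-1},x_0\in C$, positive numbers $\zeta_k\to0$, and parameters
\[
\lambda>0,\qquad 0<\sigma<1,\qquad \theta>\frac1\lambda,\qquad \rho,\gamma\ge0,\qquad \rho+\gamma<\frac{1-\sigma}{\lambda}.
\]
For $k=0,1,\dots$, put $s_k\coloneqq\norm{x_k-x_{k-1}}$ and perform two steps.

\smallskip
\noindent\textbf{Step 1.} Pick $u_k\in\R^n$ with
\begin{equation}\label{eq:step1}
\dist\bigl(u_k,\partial_{\rho s_k^2}h(x_k)\bigr)\le\gamma s_k .
\end{equation}
\textbf{Step 2.} Examine $z_{-1}\coloneqq x_k$ and then the outputs $z_0,z_1,\dots$ of $T_g(x_k,u_k,\lambda)$. Let $x_{k+1}$ be the first of these points $z$ that passes the descent test
\begin{equation}\label{eq:descent}
g(x_k)-g(z)-\ip{u_k}{x_k-z}\ge\frac{1-\sigma}{\lambda}\norm{z-x_k}^2
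\end{equation}
and the distance test
\begin{equation}\label{eq:dist}
\dist\bigl(u_k,\partial_{\zeta_k}g(z)\bigr)\le\theta\norm{z-x_k}.
\end{equation}
\end{algo}

\section{Semicontinuity Issue of the Prior Proof}\label{sec:prior}

This section describes the part of the original argument that we remove. No later proof depends on it.

In \cite{zy}, the descent test has its own continuity argument (Prop.~4.3). The distance test takes three further results:
\begin{enumerate}
\item[(i)] if $w\in\partial g(\bar z)$ and $\zeta>0$, then $\dist(w,\partial_\zeta g(z_i))\to0$ (Prop.~4.1);
\item[(ii)] for every $u$, the function $\dist(u,\partial_\zeta g(\cdot))$ is upper semicontinuous on $C$ (Thm.~4.2);
\item[(iii)] consequently \eqref{eq:dist} eventually holds when $\bar z\ne x_k$ (Prop.~4.4).
\end{enumerate}
The proof of (ii) uses the fact that $\epsilon$-subdifferentials are nonempty, closed and convex, and applies the projection theorem twice. The same chain is then repeated for the $\epsilon$-strict subdifferential $\hat\partial_\epsilon g$, recalled in \eqref{eq:strict} below (Prop.~5.4, Thm.~5.5 and Prop.~6.2).

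In both chains, (i) is applied to the projection of $u$ onto the \emph{enlarged} subdifferential at $\bar z$. That projection need not lie in $\partial g(\bar z)$, as (i) requires. For $\partial_\zeta g$ this can be mended by an extra step, in which the projection is first moved slightly towards a true subgradient. For $\hat\partial_\zeta g$ the conclusion itself fails.

\begin{example}\label{ex:usc}
Let $g(z)=\max\{z,0\}$ on $\R$, with pieces $z$ and $0$, and let $\zeta>0$. At $z=\zeta$ both pieces are within $\zeta$ of the maximum, so $\hat\partial_\zeta g(\zeta)=[0,1]$. For $z>\zeta$ only the first piece is, so $\hat\partial_\zeta g(z)=\{1\}$. Therefore
\[
\lim_{z\downarrow\zeta}\dist\bigl(0,\hat\partial_\zeta g(z)\bigr)=1>0=\dist\bigl(0,\hat\partial_\zeta g(\zeta)\bigr),
\]
contrary to \cite[Thm.~5.5]{zy}.
\end{example}

\section{The Direct Proof for tPLDCA}\label{sec:main}

To bound the distance to a set from above, it is enough to exhibit one element. We shall exhibit the same element at every late inner iterate. The inequality that proves its membership also gives the descent test.

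\subsection{Finite Termination of the Inner Loop}

\begin{theorem}[Inner loop termination {\cite[Thm.~4.5]{zy}}]\label{thm:main}
Under Assumptions~\ref{as:g} and~\ref{as:solver}, Step~2 of Algorithm~\ref{alg:t} stops after finitely many inner iterations. More precisely, \eqref{eq:descent} and \eqref{eq:dist} both hold at $z_{-1}$ if $\bar z=x_k$, and at $z_i$ for all large $i$ otherwise.
\end{theorem}

\begin{proof}
Drop the subscript from $x_k,u_k,\zeta_k$, and put
\begin{equation}\label{eq:notation}
r\coloneqq\norm{x-\bar z},\qquad v\coloneqq u+\frac{x-\bar z}{\lambda},\qquad e(y)\coloneqq g(y)-g(\bar z)-\ip{v}{y-\bar z}.
\end{equation}
If $r=0$, then $u\in\partial g(x)$ by \eqref{eq:opt}, so both sides of both tests vanish at $z_{-1}=x$.

Let $r>0$. Condition \eqref{eq:opt} says that $e\ge0$. Hence
\begin{equation}\label{eq:key}
(\forall z\in C,\ \forall y\in\R^n)\quad g(y)-g(z)-\ip{v}{y-z}=e(y)-e(z)\ge-e(z).
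\end{equation}
Since $g$ is continuous on $C$, we have $e(z_i)\to0$. For large $i$, \eqref{eq:key} thus gives $v\in\partial_\zeta g(z_i)$, and so
\[
\dist\bigl(u,\partial_\zeta g(z_i)\bigr)\le\norm{u-v}=r/\lambda .
\]
With $y=x$, it also gives
\[
g(x)-g(z_i)-\ip{u}{x-z_i}\ge\ip{v-u}{x-z_i}-e(z_i)\longrightarrow r^2/\lambda .
\]
At $z=z_i$, the right-hand sides of \eqref{eq:dist} and \eqref{eq:descent} tend to $\theta r>r/\lambda$ and $(1-\sigma)r^2/\lambda<r^2/\lambda$, respectively. Both tests therefore hold for all large $i$.
\end{proof}

\begin{remark}[The index $-1$]
The statement printed in \cite{zy} places the stopping index in $\N$, whereas the algorithm and the proof there use $z_{-1}$. The range $\{-1\}\cup\N$ is the correct reading. Indeed, for $g=|\cdot|$, $x_k=u_k=0$ and $z_i=2^{-i}$, the descent test fails at every $i\in\N$.
\end{remark}

\subsection{An Explicit Acceptance Threshold}

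Inequality \eqref{eq:key} also shows how accurately (PP) needs to be solved. We keep the notation \eqref{eq:notation} and write $\delta(z)\coloneqq\tilde f_k(z)-\tilde f_k(\bar z)$ for the objective gap.

Bounding this gap by a multiple of the squared step length is a familiar requirement. It is criterion (C2) of Lin et al.\ \cite{lin}, and is closely related to the relative error rule of Solodov and Svaiter \cite{ss}. The identity \eqref{eq:split} below is also standard; see \cite[Sec.~2]{barre}. We show that such a bound, capped at $\zeta$, implies both tests of tPLDCA.

\begin{proposition}[Acceptance threshold]\label{pp:gap}
Let $\tau\coloneqq\min\{\sigma,\lambda\theta-1\}\in(0,1)$. Every $z\in C$ with
\begin{equation}\label{eq:gap}
\delta(z)\le\min\Bigl\{\zeta,\ \frac{\tau^2}{2\lambda}\norm{z-x}^2\Bigr\}
\end{equation}
satisfies \eqref{eq:descent} and \eqref{eq:dist}. Moreover, \eqref{eq:gap} holds whenever
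\[
\delta(z)\le\beta\coloneqq\min\Bigl\{\zeta,\ \frac{\tau^2r^2}{2\lambda(1+\tau)^2}\Bigr\}.
\]
\end{proposition}

\begin{proof}
Expanding the square in $\tilde f_k$ around $\bar z$ gives
\begin{equation}\label{eq:split}
\delta(y)=e(y)+\frac{1}{2\lambda}\norm{y-\bar z}^2,
\end{equation}
and both terms are nonnegative. Put $s\coloneqq\norm{z-x}$. By \eqref{eq:gap} and \eqref{eq:split}, we have $e(z)\le\zeta$ and $|r-s|\le\norm{z-\bar z}\le\tau s$. So $v\in\partial_\zeta g(z)$ by \eqref{eq:key}, and $\norm{u-v}=r/\lambda\le(1+\tau)s/\lambda\le\theta s$. This proves \eqref{eq:dist}. The left-hand side of \eqref{eq:descent} equals
\[
\delta(x)-\delta(z)+\frac{s^2}{2\lambda}
\ \ge\ \frac{r^2-\tau^2s^2+s^2}{2\lambda}
\ \ge\ \frac{(1-\tau)^2-\tau^2+1}{2\lambda}\,s^2
\ =\ \frac{1-\tau}{\lambda}\,s^2,
\]
and $\tau\le\sigma$ gives \eqref{eq:descent}.

Finally, if $\delta(z)\le\beta$, then \eqref{eq:split} gives $\norm{z-\bar z}\le\tau r/(1+\tau)$. Hence $s\ge r/(1+\tau)$, and \eqref{eq:gap} follows.
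\end{proof}

For instance, suppose that $r>0$ and that the solver achieves $\delta(z_i)\le Mq^i$ with $M>0$ and $0<q<1$. Then every $z_i$ with $i\in\N$ and $i\ge\log(M/\beta)/\log(1/q)$ passes both tests.

\subsection{Convergence Properties}

By Theorem~\ref{thm:main}, the outer sequence is well defined. Its convergence is a separate matter, which we include to keep the account self-contained. The proof condenses the one in \cite{zy} and uses the same Lyapunov function.

\begin{theorem}[Outer convergence {\cite[Thms.~4.6 and 4.7]{zy}}]\label{thm:conv}
Under Assumptions~\ref{as:inf}--\ref{as:g}, let $x_k\in C$ and $u_k\in\R^n$ satisfy \eqref{eq:step1}--\eqref{eq:dist} with $z=x_{k+1}$ for every $k\in\N$. Then:
\begin{enumerate}
\item[(a)] $E_k\coloneqq f(x_k)+(\gamma/2+\rho)s_k^2$ is nonincreasing, $s_k\to0$, and $(f(x_k))_{k\in\N}$ converges;
\item[(b)] every cluster point $\bar x$ of $(x_k)_{k\in\N}$ satisfies $f(\bar x)=\lim_kf(x_k)$ and $\partial g(\bar x)\cap\partial h(\bar x)\ne\emptyset$.
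\end{enumerate}
\end{theorem}

\begin{proof}
By the Cauchy--Schwarz inequality, \eqref{eq:step1} and \eqref{eq:dist} imply, for all $y\in\R^n$,
\begin{align}
h(y)&\ge h(x_k)+\ip{u_k}{y-x_k}-\gamma s_k\norm{y-x_k}-\rho s_k^2,\label{eq:H}\\
g(y)&\ge g(x_{k+1})+\ip{u_k}{y-x_{k+1}}-\theta s_{k+1}\norm{y-x_{k+1}}-\zeta_k.\label{eq:G}
\end{align}

(a) Add \eqref{eq:H} at $y=x_{k+1}$ to \eqref{eq:descent}, and use $2s_ks_{k+1}\le s_k^2+s_{k+1}^2$. The result is
\[
E_k-E_{k+1}\ge\Bigl(\frac{1-\sigma}{\lambda}-\gamma-\rho\Bigr)s_{k+1}^2 .
\]
The coefficient is positive and $E_k\ge\inf f>-\infty$. So $E_k$ decreases to a finite limit, $s_k\to0$, and $f(x_k)$ has the same limit as $E_k$.

(b) Pass to a subsequence along which $x_k\to\bar x$. Then $\bar x\in C$, $x_{k+1}\to\bar x$, and $f(x_k)\to f(\bar x)$ by continuity. From \eqref{eq:H},
\[
\norm{u_k}\le\max_{\norm{w}\le1}h(x_k+w)-h(x_k)+\gamma s_k+\rho s_k^2,
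\]
which is bounded along the subsequence because $h$ is continuous. We may therefore assume that $u_k\to\bar u$ along it. Taking limits in \eqref{eq:H} and \eqref{eq:G} gives $\bar u\in\partial h(\bar x)\cap\partial g(\bar x)$.
\end{proof}

\section{The Direct Proof for the Feasible Implementation}\label{sec:strict}

\subsection{$\epsilon$-Strict Subdifferential}

To make the distance test computable, Zhang and Yamada impose more structure on $g$.

\begin{assumption}\label{as:max}
We have $g=\max\{g_1,\dots,g_m\}$, where each $g_j:\R^n\to\R$ is convex and continuously differentiable.
\end{assumption}

For $\epsilon\ge0$, their \emph{$\epsilon$-strict subdifferential} is
\begin{equation}\label{eq:strict}
\hat\partial_\epsilon g(z)\coloneqq\Conv\{\nabla g_j(z)\mid g_j(z)\ge g(z)-\epsilon\}.
\end{equation}
Such hulls of almost active gradients are also used in minimax optimization \cite{dm}. The implementation \cite[Alg.~3]{zy} is Algorithm~\ref{alg:t} with \eqref{eq:dist} replaced by
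\begin{equation}\label{eq:diststrict}
\dist\bigl(u_k,\hat\partial_{\zeta_k}g(z)\bigr)\le\theta\norm{z-x_k}.
\end{equation}
Like \cite{zy}, we use the classical formula for the subdifferential of a finite maximum \cite[Thm.~18.5]{bc}: under Assumption~\ref{as:max},
\begin{equation}\label{eq:maxrule}
\partial g(z)=\Conv\{\nabla g_j(z)\mid g_j(z)=g(z)\}.
\end{equation}

\subsection{Finite Termination and Convergence}

The vector $v$ need not belong to $\hat\partial_\zeta g(z_i)$, but a nearby vector does. We obtain it by keeping the convex weights of $v$ fixed, a device taken from the proof of \cite[Prop.~5.4]{zy}.

\begin{theorem}[{\cite[Thms.~6.1 and 6.3]{zy}}]\label{thm:strict}
Under the additional Assumption~\ref{as:max}, Theorems~\ref{thm:main} and~\ref{thm:conv} hold with \eqref{eq:diststrict} in place of \eqref{eq:dist}.
\end{theorem}

\begin{proof}
We use the notation \eqref{eq:notation}. The descent test is unchanged, so for termination only \eqref{eq:diststrict} has to be checked. If $r=0$, then $u\in\partial g(x)\subset\hat\partial_\zeta g(x)$ by \eqref{eq:maxrule}, and $z_{-1}$ passes.

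Let $r>0$. By \eqref{eq:opt} and \eqref{eq:maxrule}, $v$ is a convex combination $\sum_jc_j\nabla g_j(\bar z)$ over indices with $g_j(\bar z)=g(\bar z)$. For these indices $g(z_i)-g_j(z_i)\to0$. Hence $v_i\coloneqq\sum_jc_j\nabla g_j(z_i)$ lies in $\hat\partial_\zeta g(z_i)$ for large $i$. Since $\norm{u-v_i}\to r/\lambda$ and $\theta\norm{z_i-x}\to\theta r>r/\lambda$, the test \eqref{eq:diststrict} holds for all large $i$.

For convergence, note that each gradient in \eqref{eq:strict} satisfies
\[
(\forall y\in\R^n)\quad g(y)\ge g_j(y)\ge g(z)-\epsilon+\ip{\nabla g_j(z)}{y-z}.
\]
Taking convex combinations gives $\hat\partial_\epsilon g(z)\subset\partial_\epsilon g(z)$. Thus \eqref{eq:diststrict} implies \eqref{eq:dist}, and Theorem~\ref{thm:conv} applies.
\end{proof}

\section{Conclusion}\label{sec:concl}

Finite termination of the inner loop of tPLDCA follows from the subgradient inequality at the exact proximal point, rewritten around an inner iterate. Taken for all $y$, this inequality gives the distance test. Taken at $y=x_k$, it gives the descent test. Semicontinuity of the distance to an enlarged subdifferential is not needed, so the argument also applies to the $\epsilon$-strict subdifferential, which lacks that property.

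\end{document}
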